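# Optimal Gradient-Norm Minimization for Every Modulus of Continuity in $\ell_p$ and Schatten-$p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension-free deterministic complexity of making the gradient of a convex function small when that gradient is only uniformly continuous. Fix $1<p<\infty$ and put $r=\max\{2,p\}$. Suppose that the gradient has concave modulus of continuity $\omega$ in the $\ell_p$ or Schatten-$p$ norm, and that a minimizer is at distance at most $R$ from the initial point. In large dimension, the minimax dual gradient norm after $N$ queries is

$$\Theta_p\left(N^{-1/r}\int_0^{N^{1/r}}\omega\big(RN^{-1-1/r}e^{-u}\big)\,du\right),$$

with constants independent of $\omega$. One method attains this bound for every $\omega$ without being given the modulus. Its steps have a closed form and need no multicenter proximal map. For $(\kappa-1)$-Hölder gradients the query complexity is $\Theta_p\big((\kappa-1)^{-r}(LR^{\kappa-1}/\varepsilon)^{r/(\kappa r+\kappa-r)}\big)$, uniformly in $1<\kappa\le2$. This improves the accumulative-regularization bound of [1] by a factor of order $1/(\kappa-1)$, and the improvement is best possible. We also find the complexity of near-stationarity at the nonsmooth endpoint $\kappa=1$, including its logarithmic factor. The lower bounds are unconditional and use a convex zero-chain built from random interval partitions.

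## 1 Introduction

For a fixed Hölder exponent, a convex function's gradient can be made small at the same polynomial rate as its objective error. The known bounds degenerate as the exponent tends to zero, and they do not cover gradients that are continuous but not Hölder. This section fixes the oracle model, states a formula that covers all these cases, and separates it from the results already known.

### 1.1 Problem, oracle model, and earlier bounds

Fix $1<p<\infty$ and put

$$q=\frac p{p-1},\qquad r=\max\{2,p\},\qquad s=\frac r{r-1}.$$

The space $E$ is either $\mathbb R^d$ with the $\ell_p$ norm, or $\mathbb R^{d_1\times d_2}$ with the Schatten-$p$ norm and the trace pairing. In the matrix case, $d=\min\{d_1,d_2\}$. We write $\|\cdot\|$ for the norm and $\|\cdot\|_*$ for its dual. Positive constants $c_p,C_p$ depend only on $p$ and may differ between occurrences.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies

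$$\omega(at)\le\max\{1,a\}\,\omega(t)\qquad(a,t\ge0).\tag{1.1}$$

For $x_0\in E$ and $R>0$, let $\mathcal F(\omega,R)$ consist of the convex differentiable $f:E\to\mathbb R$ that have a minimizer $x^*$ with $\|x_0-x^*\|\le R$ and obey

$$\|\nabla f(x)-\nabla f(y)\|_*\le\omega(\|x-y\|)\qquad(x,y\in E).\tag{1.2}$$

Concavity loses no generality. The least modulus of a uniformly continuous map on $E$ is subadditive, so it is within a factor two of its least concave majorant.

**Definition 1.1** (Query model and minimax risk). A query at $x$ returns $f(x)$ and $\nabla f(x)$. A deterministic method chooses its queries and its output as arbitrary functions of the earlier answers, and only queries are charged. The quantity $\mathrm{Risk}_N(E,\omega,R)$ is the infimum, over methods with at most $N$ queries, of $\sup_{f\in\mathcal F(\omega,R)}\|\nabla f(\widehat x)\|_*$, where $\widehat x$ is the output.

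Earlier work treats $\omega(t)=Lt^{\kappa-1}$ with $1<\kappa\le2$. Write

$$\Lambda=\frac{LR^{\kappa-1}}\varepsilon,\qquad\beta=\frac r{\kappa r+\kappa-r}.\tag{1.3}$$

For $p\ge2$, the manuscript [1, Theorem 1.2] reaches gradient norm $\varepsilon$ with $C_{p,\kappa}\Lambda^\beta$ queries when $\Lambda>1$. Pelleriti et al. [19, Theorem 5.3] obtain this bound for $1<p<\infty$. The exponent agrees with the lower bound of Diakonikolas and Guzmán [6, Corollary 2].

Both methods are given $L$ and $\kappa$, and both repeatedly minimize a sum of norm powers with different centers. Pelleriti et al. identify that subproblem as the main remaining issue. Their mirror-dual method avoids it, but attains the optimal exponent only at $\kappa=2$. For $\kappa=2$, Yang and Yang [20] also remove knowledge of $L$ and $R$, given an initial secant.

### 1.2 Main results and scope

For real $N\ge1$, define

$$\mathcal D_N=\mathcal D_N(\omega,R)=N^{-1/r}\int_0^{N^{1/r}}\omega\big(RN^{-1-1/r}e^{-u}\big)\,du.\tag{1.4}$$

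This is the mean of $\omega$ over $N^{1/r}$ logarithmic scales below $RN^{-1-1/r}$. It tends to zero as $N\to\infty$, and (1.1) gives

$$\mathcal D_N\le a^2\,\mathcal D_{aN}\qquad(a\ge1).\tag{1.5}$$

The first theorem attains this quantity with a method that does not depend on $\omega$.

**Theorem 1.2** (Upper bound for every modulus). *The deterministic method of Section 3 takes only $x_0,R,\varepsilon,p$ as inputs. For every modulus $\omega$, every $f\in\mathcal F(\omega,R)$, and every integer $N\ge1$ with*

$$\varepsilon\ge C_p\,\mathcal D_N(\omega,R),$$

*it returns a point $x$ with $\|\nabla f(x)\|_*\le\varepsilon$ after at most $N$ gradient queries.*

The second theorem shows that the bound is sharp for each individual modulus, even against methods that know it and observe function values.

**Theorem 1.3** (Matching lower bound). *Let $N\ge1$ be an integer. Suppose that $d\ge(N+1)(N+2)$ if $p\ge2$, and that $d\ge2^{(N+1)(N+2)}$ if $p<2$. For every modulus $\omega$ and every $R>0$,*

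$$c_p\,\mathcal D_N(\omega,R)\le\mathrm{Risk}_N(E,\omega,R)\le C_p\,\mathcal D_N(\omega,R).$$

For power moduli, the two theorems identify the order in $\kappa$ of the best constant $C_{p,\kappa}$.

**Corollary 1.4** (Hölder gradients, uniformly in the exponent). *Let $\omega(t)=Lt^{\kappa-1}$ with $1<\kappa\le2$, and let $\Lambda>1$. The method uses at most*

$$C_p\,(\kappa-1)^{-r}\Lambda^\beta$$

*queries. If $\Lambda\ge C_p$ and $d$ is large enough, every deterministic method needs at least $c_p(\kappa-1)^{-r}\Lambda^\beta$ queries in the worst case.*

At $\kappa=1$ the gradient may jump, so the target must be relaxed. Call $x$ *$(\delta,\varepsilon)$-near-stationary* if some point within distance $\delta$ of $x$ has a subgradient of dual norm at most $\varepsilon$.

**Corollary 1.5** (Nonsmooth endpoint). *Consider convex $G$-Lipschitz functions with a minimizer within distance $R$ of $x_0$, accessed through values and subgradients. For $0<\varepsilon\le c_pG$, $0<\delta\le c_pR$, and large enough $d$, the deterministic query complexity of finding a $(\delta,\varepsilon)$-near-stationary point is*

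$$\Theta_p\left(\Big(\frac G\varepsilon\log\frac R\delta\Big)^r\right).$$

**Contributions and proof mechanism.** The exponent $\beta$ for fixed $\kappa$ is known and cannot be improved. The contribution here is the characterization (1.4), which needs a sharper upper bound and a new lower bound.

The method keeps one regularization center at a time. We show that the error of a stage is added to the $s$-th power of the gradient norm. An observable test then distributes queries over the scales.

For the lower bound, we build a convex function with bounded gradient that reveals one coordinate per query. Over $O_p(K)$ scales it forces gradient norm of order $K/N^{1/r}$, where the classical maximum of coordinates forces $1/N^{1/r}$. A sum of such functions on common coordinates reproduces the integral (1.4).

## 2 Power geometry and the one-stage routine

This section defines the routine run at a single scale and states the two lemmas that govern it. Here $f$ may be any finite convex function, with $\nabla f(x)$ denoting the subgradient returned by the oracle.

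Let $\psi(x)=\|x\|^r/r$. This function is differentiable, with $\langle\nabla\psi(x),x\rangle=\|x\|^r$ and $\|\nabla\psi(x)\|_*=\|x\|^{r-1}$. It satisfies

$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\mu\|y-x\|^r.\tag{2.1}$$

For $p\ge2$ one can take $\mu=2^{1-p}/p$, by the Clarkson–McCarthy inequality [15]; see [1, Eq. (5.5)]. For $p<2$ one can take $\mu=(p-1)/2$, by Ball, Carlen, and Lieb [3].

Fix $\eta>0$. For a center $c\in E$ and a radius $\rho>0$, put

$$H(x)=\eta\rho\,\psi\Big(\frac{x-c}\rho\Big),\qquad F=f+H,\qquad V(c,\rho)=\frac{\|c-u\|^r}{\rho^r},$$

where $u$ is the unique minimizer of $F$. Its optimality condition is

$$g:=\eta\nabla\psi\Big(\frac{c-u}\rho\Big)\in\partial f(u),\qquad\|g\|_*=\eta\,V(c,\rho)^{1/s}.\tag{2.2}$$

The routine is accelerated dual averaging, as in [6], with fixed weights. It has two further parameters, $0<\theta\le1$ and an integer $n\ge1$. Set $A_t=(t/n)^r$, $a_t=A_t-A_{t-1}$, and $y_0=z_0=c$. For $t=1,\dots,n$, compute

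$$\begin{aligned}
v_t&=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t,\\
z_t&=\arg\min_z\Big\{\Big\langle\sum_{i\le t}a_i\nabla f(v_i),z\Big\rangle+(A_t+\theta)H(z)\Big\},\\
y_t&=(A_{t-1}y_{t-1}+a_tz_t)/A_t.
\end{aligned}\tag{2.3}$$

The output is $y_n$. With $e_t=\|z_t-z_{t-1}\|/\rho$, we call the run *accepted* if

$$\sum_{t=1}^n\Big[\frac{a_te_t}\eta\|\nabla f(y_t)-\nabla f(v_t)\|_*-\mu(A_{t-1}+\theta)e_t^r\Big]\le\theta.\tag{2.4}$$

A run and its test use $2n$ queries.

**Lemma 2.1** (Certified stage). *Put $\alpha=\mu/(r^22^r)$.*

1. *An accepted run satisfies $F(y_n)-\min F\le\theta\eta\rho\,(1+V(c,\rho))$.*
2. *Suppose that $\|\nabla f(y)-\nabla f(v)\|_*\le G(1+\|y-v\|/\tau)$ for all $y,v$. The run is accepted if, for some real $K\ge1$,*

$$\theta\ge1/K,\qquad n\ge K^r\theta,\qquad\rho/\tau\le K^{r+1}\theta^2,\qquad G\le\alpha K\theta\eta.\tag{2.5}$$

The next lemma allows the old center to be discarded. By (2.2), it bounds the growth of the $s$-th power of the gradient norm at the regularized minimizer.

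**Lemma 2.2** (Change of center). *With $F$ as above, every $c'\in E$ and $\rho'>0$ satisfy*

$$V(c',\rho')\le V(c,\rho)+s\,\frac{F(c')-\min F}{\eta\rho'}.$$

*In particular, the output of an accepted run satisfies*

$$1+V(y_n,\rho/12)\le e^{24\theta}\big(1+V(c,\rho)\big).\tag{2.6}$$

### 2.1 Proofs of the one-stage lemmas

*Proof of Lemma 2.1.* We first derive the objective bound from an estimate sequence and then bound each summand of (2.4). Define

$$\ell_t(z)=f(v_t)+\langle\nabla f(v_t),z-v_t\rangle+H(z),\qquad\Psi_t=\theta H+\sum_{i\le t}a_i\ell_i.$$

Each $\ell_t$ is convex and at most $F$. The point $z_t$ minimizes $\Psi_t$, and $\Psi_0(z_0)=0$. By (2.1),

$$\Psi_t(z_t)\ge\Psi_{t-1}(z_{t-1})+a_t\ell_t(z_t)+\eta\rho\mu(A_{t-1}+\theta)e_t^r.$$

Convexity of $f$ gives $F(y_t)\le\ell_t(y_t)+\langle\nabla f(y_t)-\nabla f(v_t),y_t-v_t\rangle$. Since $y_t-v_t=(a_t/A_t)(z_t-z_{t-1})$,

$$A_tF(y_t)\le A_{t-1}F(y_{t-1})+a_t\ell_t(z_t)+\rho a_te_t\|\nabla f(y_t)-\nabla f(v_t)\|_*.$$

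Subtract the two displays, sum over $t$, and use (2.4) and $A_n=1$. This gives

$$F(y_n)\le\Psi_n(z_n)+\theta\eta\rho\le F(u)+\theta H(u)+\theta\eta\rho.$$

Part 1 follows from $H(u)=\eta\rho V(c,\rho)/r$.

For part 2, we have $a_t\le(r/n)A_t^{1-1/r}$. As $r\ge2$ and $A_t\le1$, this implies $a_t\le(r/n)A_t^{1/r}$ and $a_t^2/A_t\le r^2/n^2$. Also $\rho/\tau\le Kn\theta$ by (2.5). The positive term in the $t$-th summand of (2.4) is therefore at most

$$\begin{aligned}
\alpha K\theta\Big[a_te_t+\frac{a_t^2}{A_t}\frac\rho\tau e_t^2\Big]
&\le\frac{\alpha r^2\theta}n\Big[KA_t^{1/r}e_t+\theta(Ke_t)^2\Big]\\
&\le\frac{\alpha r^2\theta}n\Big[2+K^r(A_t+\theta)e_t^r\Big]\\
&\le\frac\theta n+\alpha r^2(A_t+\theta)e_t^r.
\end{aligned}$$

The middle step uses $x\le1+x^r$ and $x^2\le1+x^r$ for $x\ge0$. Finally, $n\ge K^{r-1}\ge1/\theta$, so

$$A_t+\theta\le2^{r-1}(A_{t-1}+n^{-r})+\theta\le2^r(A_{t-1}+\theta).$$

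By the choice of $\alpha$, each summand of (2.4) is at most $\theta/n$. □

*Proof of Lemma 2.2.* Let $(u,g,V)$ and $(u',g',V')$ be the objects in (2.2) for the two centers. Since $\nabla H(u)=-g$, convexity of $H$ gives

$$F(c')-F(u)\ge f(c')-f(u)-\langle g,c'-u\rangle.$$

Two subgradient inequalities give $f(c')\ge f(u)+\langle g,u'-u\rangle+\langle g',c'-u'\rangle$. Hence

$$F(c')-F(u)\ge\langle g'-g,c'-u'\rangle\ge\eta\rho'\big(V'-V^{1/s}(V')^{1/r}\big)\ge\frac{\eta\rho'}s(V'-V),$$

where the last step is Young's inequality. Lemma 2.1 and $s\le2$ now give (2.6). □

## 3 Single-center shifted-power regularization

The method runs the routine at geometrically decreasing radii. At each radius it doubles the effort until the test (2.4) succeeds. Set

$$V_*=2e^{192},\qquad\eta=\frac\varepsilon{2V_*},\qquad\rho_k=12^{-k}R.\tag{3.1}$$

The numerical constants are chosen to shorten the proof.

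**Single-center shifted-power regularization. Input:** $x_0,R,\varepsilon,p$. Query $x_0$ and return it if $\|\nabla f(x_0)\|_*\le\varepsilon$. Otherwise perform the following *pass* for $K=1,2,4,\dots$.

1. Set $c_0=x_0$.
2. For $k=0,\dots,K-1$, try $\theta=1/K,2/K,4/K,\dots,1$ in order. Each trial runs (2.3) with $c=c_k$, $\rho=\rho_k$, and $n=\lceil K^r\theta\rceil$. At the first accepted trial, set $\theta_k=\theta$ and $c_{k+1}=y_n$, and go to the next $k$.
3. Query $c_K$ and return it if $\|\nabla f(c_K)\|_*\le\varepsilon$.

A pass is abandoned if some stage has no accepted trial, or if step 2 is about to exceed $64K^r$ queries.

## 4 Proof of the upper bound

Every returned point has been checked, so only the number of queries needs a proof. We show that a pass succeeds once $\mathcal D_{K^r}$ is small enough, and then add up the passes.

**Lemma 4.1** (Successful pass). *If $\varepsilon\ge C_p\mathcal D_{K^r}$, the pass with parameter $K$ returns a point.*

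*Proof.* For $0\le k<K$, put

$$\tau_k=RK^{-r-1}e^{-k},\qquad G_k=\omega(\tau_k),\qquad\Sigma=\sum_{k<K}G_k,\qquad\bar\theta_k=\max\Big\{\frac{G_k}\Sigma,\,2^{-k},\,\frac1K\Big\}.$$

Then $\bar\theta_k\le1$ and $\sum_k\bar\theta_k\le4$. Applying (1.1) on each interval $[k,k+1]$ in (1.4) gives $\Sigma\le eK\mathcal D_{K^r}$.

By (1.1) and (1.2), the hypothesis of Lemma 2.1(2) holds with $(G,\tau)=(G_k,\tau_k)$. If $\theta\ge\bar\theta_k$, then

$$\frac{\rho_k}{\tau_k}\le K^{r+1}4^{-k}\le K^{r+1}\theta^2,\qquad G_k\le\theta\Sigma\le eK\theta\,\mathcal D_{K^r}\le\alpha K\theta\eta,$$

provided that $C_p\ge2eV_*/\alpha$. Every such trial is accepted. It follows that

$$\theta_k\le2\bar\theta_k,\qquad\sum_{k<K}\theta_k\le8.\tag{4.1}$$

A trial costs $2\lceil K^r\theta\rceil\le4K^r\theta$ queries, so stage $k$ costs at most $8K^r\theta_k$. By (4.1), the pass is not abandoned.

At the first stage, $F(u)\le F(x^*)$ and $f(u)\ge f(x^*)$ imply $H(u)\le H(x^*)$. Thus $V(x_0,R)\le1$. Equations (2.6) and (4.1) give $V(c_K,\rho_K)\le V_*$, and then (2.2) and (1.2) give

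$$\|\nabla f(c_K)\|_*\le\eta V_*+\omega(V_*\rho_K).$$

The first term equals $\varepsilon/2$. Since $K^{r+1}4^{-K}$ is bounded, $\rho_K\le C_pRK^{-r-1}e^{-K}$. The integrand in $\mathcal D_{K^r}$ is at least $\omega(RK^{-r-1}e^{-K})$. By (1.1), the second term is at most a $p$-dependent multiple of $\mathcal D_{K^r}$. It is therefore at most $\varepsilon/2$ when the constant in the hypothesis is large enough. □

*Proof of Theorem 1.2.* If $N<90$, then (1.1) and (1.5) give

$$\|\nabla f(x_0)\|_*\le\omega(R)\le e\mathcal D_1\le90^2e\,\mathcal D_N,$$

so the first query suffices. Otherwise let $K$ be the largest power of two with $90K^r\le N$. By (1.5), $\mathcal D_{K^r}\le(90\cdot2^r)^2\mathcal D_N$. Lemma 4.1 shows that the method stops by pass $K$. The number of queries is at most

$$1+\sum_{K'=1,2,4,\dots,K}\big(64(K')^r+1\big)\le90K^r\le N.\qquad\square$$

## 5 Exact-real implementation

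The only minimization in the method is the one in (2.3), and it can be solved explicitly. The conjugate of $\psi$ is $\psi^*(g)=\|g\|_*^s/s$, so

$$z_t=c-\rho\,\nabla\psi^*\left(\frac{\sum_{i\le t}a_i\nabla f(v_i)}{(A_t+\theta)\eta}\right).$$

For vectors, $\nabla\psi^*(0)=0$ and otherwise

$$\nabla\psi^*(g)_j=\|g\|_q^{s-q}\operatorname{sign}(g_j)|g_j|^{q-1}.$$

For matrices, the same map is applied to the singular values.

The method stores a constant number of elements of $E$. An iteration, including its share of (2.4), takes $O(d)$ arithmetic operations and real powers in $\ell_p^d$. In Schatten geometry it takes a constant number of singular-value decompositions and matrix products. The nonseparable multicenter prox assumed in [1, Corollary 1.4] is therefore unnecessary.

## 6 The minimax lower bound

We construct a convex dual cost, turn it into a chain with bounded gradient, and superpose chains to match $\omega$. A resisting oracle then hides the coordinates. Take $x_0=0$. Until the last proof of this section, assume $p\ge2$, so that $r=p$. We write $[T]=\{1,\dots,T\}$.

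### 6.1 A convex cost from random partitions

The following sum is convex although its individual products need not be.

**Lemma 6.1** (Convex sum of products). *The function*

$$P(v)=\sum_{j=1}^m2^{-j}\prod_{i\le j}(1-v_i)_+^6$$

*is twice continuously differentiable and convex on $\mathbb R_+^m$, where it satisfies $0\le-\partial_iP\le6$. If every $v_j\in[0,1/2]$, then $-\partial_iP(v)\ge2^{-7m}$ for every $i$.*

*Proof.* Differentiability and the derivative bounds follow from the formula. For the last bound, keep only the term $j=i$.

To prove convexity, fix $v\ge0$ and a direction $w$. Let $m'\ge0$ be the largest index such that $v_1,\dots,v_{m'}<1$. Terms with $j>m'$ have zero Hessian at $v$. For $j\le m'$, put

$$b_j=2^{-j}\prod_{i\le j}(1-v_i)^6,\qquad D_j=\sum_{i\le j}\frac{w_i}{1-v_i},\qquad D_0=0.$$

Differentiating twice gives

$$\langle\nabla^2P(v)w,w\rangle=\sum_{j\le m'}b_j\Big(36D_j^2-6\sum_{i\le j}(D_i-D_{i-1})^2\Big).$$

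Since $v\ge0$, we have $b_{j+1}\le b_j/2$. Therefore

$$\sum_jb_j\sum_{i\le j}(D_i-D_{i-1})^2\le4\sum_ib_i(D_i^2+D_{i-1}^2)\le6\sum_ib_iD_i^2,$$

and the Hessian is positive semidefinite. □

Fix positive integers $T,n,K$ with $n\ge K^p$. Draw $b$ uniformly from $\{1,\dots,\lceil T/n\rceil\}$. Then draw independent *cuts* $\xi_1,\dots,\xi_K$ uniformly from the window

$$I_b=\{(b-1)n+1,\dots,(b+1)n\}.$$

Give index $t$ the label $\ell(t)=1+\#\{k:\xi_k<t\}$. For $g\in\mathbb R_+^T$, extended by zero beyond $T$, define

$$v_i(g)=\sum_{t\le(b+1)n,\ \ell(t)=i}g_t,\qquad\Phi(g)=\mathbb E\,P\big(v_1(g),\dots,v_{K+1}(g)\big),\qquad\Gamma_t=-\partial_t\Phi.$$

By Lemma 6.1, $\Phi$ is convex on $\mathbb R_+^T$ and $0\le\Gamma_t\le6$. The expectation is a finite average, so $\Phi$ is a deterministic function. For $t\in[T]$, write

$$g^{[t]}=\Big(g_1,\dots,g_{t-1},\ \min\Big\{1,\sum_{u\ge t}g_u\Big\},\ 0,\dots,0\Big).$$

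**Lemma 6.2** (Truncation and persistence). *Let $g\in\mathbb R_+^T$.*

1. *For every $t\in[T]$, $\Phi(g^{[t]})\le\Phi(g)$.*
2. *Let $0\le a<T$ be an integer. If $g_t=0$ for $t\le a$ and $\|g\|_q\le K/(16n^{1/p})$, then*

$$\Gamma_t(g)\ge\lceil T/n\rceil^{-1}e^{-7pK}\qquad\text{for }1\le t\le\min\{a+n,T\}.$$

*Proof.* For part 1, fix the random draw and write $v=v(g)$ and $v'=v(g^{[t]})$. If $t>(b+1)n$, then $v'=v$. Otherwise let $i=\ell(t)$. We have $v'_l=v_l$ for $l<i$, $v'_l=0$ for $l>i$, and $v'_i\ge\min\{1,\sum_{l\ge i}v_l\}$. Hence, for every $j\ge i$,

$$(1-v'_i)_+\le\Big(1-\sum_{l\ge i}v_l\Big)_+\le\prod_{l=i}^j(1-v_l)_+.$$

No term of $P$ increases.

For part 2, we bound from below the probability that every $v_i(g)\le1/2$. Condition on $b=\lfloor a/n\rfloor+1$, an event of probability $\lceil T/n\rceil^{-1}$. Then $g$ vanishes before $I_b$, and $a+n\le(b+1)n$. Let $\mathcal A\subset I_b^K$ be the set of cut sequences for which every $v_i(g)\le1/2$.

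Hölder's inequality gives $\sum_{t\in I_b}g_t\le(2n)^{1/p}\|g\|_q\le K/8$. There is therefore $\pi_0\in[0,1/(2n)]$ such that

$$\pi_t=8g_t/K+\pi_0\qquad(t\in I_b)$$

is a probability vector. The triangle inequality gives $(2n)^{1/p}\|\pi\|_q\le2$.

Sample $K$ cuts from $\pi$ by applying its quantile function to independent uniform points of $(0,1]$. With probability $K!/K^K\ge e^{-K}$, each interval $((k-1)/K,k/K]$ receives one point. On that event, an integer interval in $I_b$ with no cut has $\pi$-mass at most $2/K$, and hence $g$-mass at most $1/4$.

The indices of $I_b$ with a given label form an interval in which only the last index can be a cut. Since $\|g\|_\infty\le K/(16n^{1/p})\le1/16$, the sampled cuts belong to $\mathcal A$ on the event above. A second use of Hölder's inequality yields

$$e^{-K}\le\sum_{\xi\in\mathcal A}\prod_k\pi_{\xi_k}\le|\mathcal A|^{1/p}\|\pi\|_q^K\le2^K\left(\frac{|\mathcal A|}{(2n)^K}\right)^{1/p}.$$

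Thus $\mathcal A$ has probability at least $(2e)^{-pK}$ under uniform cuts. By Lemma 6.1, every $t\le\min\{a+n,T\}$ satisfies

$$\Gamma_t(g)\ge\lceil T/n\rceil^{-1}(2e)^{-pK}2^{-7(K+1)}\ge\lceil T/n\rceil^{-1}e^{-7pK}.\qquad\square$$

### 6.2 A chain with bounded gradient

Following [4], call a differentiable $h:\mathbb R^T\to\mathbb R$ a *zero-chain* if, for every $t\in[T]$,

$$x_u=0\ \text{ for all }u\ge t\quad\Longrightarrow\quad\partial_uh(x)=0\ \text{ for all }u>t.$$

**Proposition 6.3** (One chain). *Let $T,n,K$ be positive integers with $n\ge K^p$, and let $0<\gamma\le\lceil T/n\rceil^{-1}e^{-7pK}$. There is a convex zero-chain $h:\mathbb R^T\to\mathbb R$ with the following properties.*

1. *The gradient is coordinatewise nonnegative, has $\ell_q$ norm at most $2$, and is $(32pT/\gamma)$-Lipschitz from $\ell_p$ to $\ell_q$.*
2. *If every $x_t\le-7$, then $\nabla h(x)=0$.*
3. *Let $0\le a<T$ be an integer. If $x_t\le-7$ for $t\le a$ and $\|\nabla h(x)\|_q\le K/(16n^{1/p})$, then $x_t\le-\gamma/2$ for $t\le\min\{a+n,T\}$.*

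*Proof.* We maximize over slopes whose last coordinate is exempt from the norm constraint, and then smooth. Let

$$Q_t=\big\{g\in\mathbb R_+^T:\ \|(g_1,\dots,g_{t-1})\|_q\le1,\ g_t\le1,\ g_u=0\text{ for }u>t\big\},\qquad Q=\bigcup_{t\in[T]}Q_t.$$

The compact set $Q$ lies in the $\ell_q$ ball of radius two and contains the nonnegative part of the unit ball. With $\zeta=\gamma/(4T)$, define

$$h_0(y)=\max_{g\in Q}\Big\{\sum_t(y_t-\zeta t)g_t-\Phi(g)\Big\},\qquad h(x)=\min_y\Big\{h_0(y)+\frac4\zeta\|x-y\|_p^2\Big\}.\tag{6.1}$$

Both functions are convex, and $\partial h_0(y)$ is the convex hull of the maximizers in (6.1).

The conjugate $h^*=h_0^*+(\zeta/16)\|\cdot\|_q^2$ is $\zeta(q-1)/8$-strongly convex in $\ell_q$ [3]. Hence $h$ is differentiable, with an $8(p-1)/\zeta$-Lipschitz gradient. Let $y$ be the minimizer defining $h(x)$. Its optimality condition gives $\nabla h(x)\in\partial h_0(y)$ and

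$$\|x-y\|_p=\frac\zeta8\|\nabla h(x)\|_q\le\frac\zeta4.\tag{6.2}$$

This proves part 1.

For part 2, use $\Phi(g)\ge\Phi(0)-6\|g\|_1$. If every $x_t\le-7$, then $g=0$ attains the maximum defining $h_0(x)$. Thus $x$ minimizes $h_0$, and hence $h$.

For the zero-chain property, suppose that $x_u=0$ for $u\ge t$. By (6.2), the coefficients $\chi_u=y_u-\zeta u$ satisfy $\chi_u<\chi_t<0$ for $u>t$. If $g\in Q$ has a nonzero coordinate after $t$, then $g^{[t]}\in Q_t$ and

$$\sum_{u\ge t}\chi_ug_u<\chi_t\sum_{u\ge t}g_u\le\chi_t\,g^{[t]}_t.$$

By Lemma 6.2(1), $g^{[t]}$ has a strictly larger objective than $g$. All maximizers, and hence $\nabla h(x)$, are therefore supported on $[t]$.

For part 3, put $g=\nabla h(x)$. The maximized objective in (6.1) is concave on $\mathbb R_+^T$, and $g$ is a convex combination of maximizers. Its value at $g$ is therefore at least $h_0(y)$. Since $\|g\|_q<1$, the set $Q$ contains a neighborhood of $g$ in $\mathbb R_+^T$. The first-order conditions on the orthant give

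$$y_t-\zeta t+\Gamma_t(g)\le0,\qquad\text{with equality if }g_t>0.$$

For $t\le a$ we have $y_t<-6$, so the inequality is strict and $g_t=0$. Lemma 6.2(2) now applies. For $t\le\min\{a+n,T\}$, it gives $x_t\le\zeta/4+\zeta T-\gamma\le-\gamma/2$. □

### 6.3 Superposition over scales

Part 3 of Proposition 6.3 says that a small gradient extends a negative prefix of $x$ by $n$ coordinates. We use the conclusion for one chain as the hypothesis for the next.

**Proposition 6.4** (Hard function for a given modulus). *For every integer $T\ge2$, there is a zero-chain $F\in\mathcal F(\omega,R)$ on $\ell_p^T$ such that $\|\nabla F(x)\|_q\ge c_p\mathcal D_T$ whenever $x_T=0$.*

*Proof.* We choose the parameters, check the modulus, and then bound the gradient from below.

Let $J$ be the least positive integer with $2^J\ge T^{1/p}$. Put $\lambda=9p$, $\tau=RT^{-1-1/p}$, and

$$K_j=2^j,\qquad B_j=RT^{-1/p}e^{-\lambda K_j},\qquad\gamma_j=14e^{-\lambda K_j},\qquad\tau_j=\tau e^{-3\lambda K_j}.$$

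Then $\gamma_jB_j=14B_{j+1}$. Define nonnegative weights by $w_j=\omega(\tau_j)-\omega(\tau_{j+1})$ for $j<J$ and $w_J=\omega(\tau_J)$. Set

$$W=\sum_{j=1}^JK_jw_j,\qquad n_j=\left\lceil\max\Big\{\frac{2TK_jw_j}W,\ \frac T{K_j},\ K_j^p\Big\}\right\rceil.$$

Here $W>0$. Since $K_J\le2T^{1/p}$, we have

$$\sum_{j=1}^Jn_j\le C_pT.\tag{6.3}$$

Moreover, $\lceil T/n_j\rceil\le K_j\le e^{pK_j}$ and $14\le e^{pK_j}$. Proposition 6.3 therefore applies to $(T,n_j,K_j,\gamma_j)$. Call the resulting function $h_j$, and define

$$F(x)=\frac1{6p}\sum_{j=1}^Jw_jB_j\,h_j(x/B_j).$$

This is a convex zero-chain. Since $7B_j\le RT^{-1/p}$, it is minimized at $-RT^{-1/p}(1,\dots,1)$, which has norm $R$.

*The modulus.* Let $\|x-x'\|_p=t$. We have $B_{j+1}/T=\tau e^{-2\lambda K_j}\ge2^j\tau_j$. Proposition 6.3(1) gives

$$\|\nabla h_j(x/B_j)-\nabla h_j(x'/B_j)\|_q\le\min\Big\{4,\frac{32pTt}{14B_{j+1}}\Big\}\le3p\min\Big\{1,\frac{2^{-j}t}{\tau_j}\Big\}.$$

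The weights with $\tau_j\le t$ telescope to at most $\omega(t)$. If $\tau_j>t$, then $w_jt/\tau_j\le\omega(\tau_j)t/\tau_j\le\omega(t)$ by (1.1). Hence

$$\|\nabla F(x)-\nabla F(x')\|_q\le\frac12\Big(\omega(t)+\sum_j2^{-j}\omega(t)\Big)\le\omega(t).$$

*The gradient.* Fix $x$ with $x_T=0$, and put

$$g^j=\nabla h_j(x/B_j),\qquad S=\Big\{j\in[J]:\|g^j\|_q\le\frac{K_j}{16n_j^{1/p}}\Big\},\qquad a_j=\sum_{i\in S,\ i<j}n_i.$$

We claim that, for $1\le j\le J+1$,

$$a_j<T\qquad\text{and}\qquad x_t\le-7B_j\ \text{ for }t\le a_j.$$

For $j=1$ this holds because $a_1=0$. If $j\notin S$, the claim passes to $j+1$ because $B_{j+1}\le B_j$. If $j\in S$, Proposition 6.3(3) gives $x_t\le-\gamma_jB_j/2=-7B_{j+1}$ for $t\le\min\{a_{j+1},T\}$. Since $x_T=0$, this forces $a_{j+1}<T$ and completes the induction.

Thus $\sum_{j\in S}n_j<T$, and the definition of $n_j$ gives $\sum_{j\in S}K_jw_j\le W/2$. By Hölder's inequality,

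$$\frac W2\le\sum_{j\notin S}K_jw_j\le16\sum_jn_j^{1/p}\|w_jg^j\|_q\le16\Big(\sum_jn_j\Big)^{1/p}\Big(\sum_j\|w_jg^j\|_q^q\Big)^{1/q}.$$

The vectors $w_jg^j$ are nonnegative, so the last factor is at most $\|\sum_jw_jg^j\|_q=6p\|\nabla F(x)\|_q$. With (6.3), we obtain

$$\|\nabla F(x)\|_q\ge c_pWT^{-1/p}.$$

It remains to compare $W$ with (1.4). Summation by parts gives $W\ge\frac12\sum_jK_j\omega(\tau_j)$. Split the integral at the points $u=3\lambda K_j$, and use $\omega(\tau)\le e^{6\lambda}\omega(\tau_1)$. Then

$$T^{1/p}\mathcal D_T\le6\lambda\,\omega(\tau)+3\lambda\sum_{j=1}^JK_j\omega(\tau_j)\le C_pW.\qquad\square$$

### 6.4 From chains to arbitrary methods

The first lemma moves instances between spaces, and the second hides the coordinates of a chain.

**Lemma 6.5** (Pullback). *Let $U:E\to E_0$ be linear, with $\|g\|_*\le\|U^\top g\|_*\le C\|g\|_*$ for all $g\in E_0^*$. If $F\in\mathcal F(\omega,R)$ on $E_0$, then $f=C^{-2}F\circ U$ belongs to $\mathcal F(\omega,R)$ on $E$, and $\|\nabla f(x)\|_*\ge C^{-2}\|\nabla F(Ux)\|_*$.*

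*Proof.* We have $\nabla f(x)=C^{-2}U^\top\nabla F(Ux)$ and $\|U\|\le C$. This gives the gradient bound and the modulus $C^{-1}\omega(Ct)\le\omega(t)$. For $y\in E_0$, the functional $U^\top g\mapsto\langle g,y\rangle$ has norm at most $\|y\|$. A Hahn–Banach extension is a point $x\in E$ with $Ux=y$ and $\|x\|\le\|y\|$. Apply this to a minimizer of $F$ of norm at most $R$. □

**Lemma 6.6** (Resisting oracle). *Let $F:\mathbb R^T\to\mathbb R$ be a zero-chain, let $N<T$, and let $d\ge T(T+1)$. For every deterministic method on $\mathbb R^d$ with at most $N$ queries, there is a linear $U:\mathbb R^d\to\mathbb R^T$ such that $U^\top$ is an $\ell_q$ isometry and the output on $F\circ U$ satisfies $(U\widehat x)_t=0$ for all $t>N$.*

*Proof.* We may assume that the method makes exactly $N$ queries. Reserve $T$ disjoint blocks of $T+1$ coordinates. Row $u_t$ of $U$ will be an $\ell_q$ unit vector supported on block $t$, which makes $U^\top$ an isometry.

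When query $t$ arrives, choose $u_t$ orthogonal to the first $t$ query points. After the output is announced, choose the remaining rows orthogonal to all queries and to the output. Each choice has at most $T$ linear constraints, so it is possible.

At query $t$, the coordinates $t,\dots,T$ of $Ux$ vanish. By the zero-chain property, the value and gradient of $F\circ U$ there depend only on $u_1,\dots,u_t$. Each answer can therefore be given before the later rows are chosen. □

*Proof of Theorem 1.3.* The upper bound is Theorem 1.2 with $\varepsilon=C_p\mathcal D_N$.

For $\ell_p$ with $p\ge2$, take $T=N+1$ in Proposition 6.4. Lemma 6.6 and Lemma 6.5 with $C=1$ give risk at least $c_p\mathcal D_{N+1}$. By (1.5), this is at least $c_p\mathcal D_N/4$.

For $p<2$, start from the Euclidean bound in dimension $m=(N+1)(N+2)$. Define

$$(U^\top g)_\sigma=2^{-m/q}\langle\sigma,g\rangle\qquad(\sigma\in\{-1,1\}^m),$$

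padded with zeros if $d>2^m$. Khintchine's inequality gives $\|g\|_2\le\|U^\top g\|_q\le\sqrt q\,\|g\|_2$. One query to $F$ simulates one query to $F\circ U$, so Lemma 6.5 transfers the bound with a loss of a factor $q$. Both spaces have $r=2$.

For Schatten spaces, let $U$ extract the main diagonal. Its adjoint is an isometry from $\ell_q^d$ into the Schatten-$q$ space, so the same simulation applies with $C=1$. □

## 7 Special moduli and comparisons

This section derives the two corollaries, compares the Hölder bound with accumulative regularization, and evaluates the formula outside the Hölder scale.

### 7.1 Hölder gradients

*Proof of Corollary 1.4.* Put $\nu=\kappa-1$. Then $r/\beta=1+\nu(r+1)$ and $1/2\le\beta\le r$. Since $1\le\nu^{-\nu}\le e$,

$$\nu^{-\beta}\le\nu^{-r}\le C_p\,\nu^{-\beta}.\tag{7.1}$$

Integration in (1.4) gives

$$\mathcal D_N=\frac{LR^\nu}\nu N^{-1/\beta}\big(1-e^{-\nu N^{1/r}}\big).$$

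Theorem 1.2 therefore applies with $N=\lceil(C_p\Lambda/\nu)^\beta\rceil$, which proves the upper bound.

For the lower bound, take $c_p$ from Theorem 1.3 and put $N=\lfloor(c_p\Lambda/(4\nu))^\beta\rfloor$. By (7.1), $N\ge\nu^{-r}$ once $\Lambda$ exceeds a constant depending only on $p$. The last factor in $\mathcal D_N$ is then at least $1/2$, so $\mathrm{Risk}_N\ge2\varepsilon$. Another use of (7.1) gives the stated form. □

For comparison, consider the stage budgets of [1, Eqs. (3.7), (4.10), (4.11)]. Apart from the constant of the inner solver, the first has order $(\Lambda/\nu)^\beta$. Their power terms decrease with ratio $2^{-\nu\beta/2}$ over at least $1/\nu$ stages. For $p\ge2$ and large $\Lambda$, the resulting bounds are as follows.

| Method or bound | Queries, up to factors depending on $p$ |
|---|---|
| Accumulative schedule [1], excluding its inner-solver constant | $(\kappa-1)^{-p-1}\Lambda^\beta$ |
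| Method of Section 3 | $(\kappa-1)^{-p}\Lambda^\beta$ |
| Lower bound for all deterministic methods | $(\kappa-1)^{-p}\Lambda^\beta$ |

Algorithm 1 of [19] uses the same regularization weights as [1], up to a factor depending on $p$.

### 7.2 The nonsmooth endpoint

*Proof of Corollary 1.5.* For the upper bound, set

$$S=\lceil\log_{12}(V_*R/\delta)\rceil,\qquad\eta=\frac\varepsilon{V_*},\qquad\theta=\frac1S,\qquad K=\frac{2GS}{\alpha\eta},\qquad n=\lceil K^r/S\rceil.$$

Starting from $c_0=x_0$, run $S$ stages with radii $\rho_k=12^{-k}R$, each centered at the preceding output. Subgradients differ by at most $2G$, and $K\ge S$. Lemma 2.1(2), with $\tau$ sufficiently large, shows that every run is accepted.

By (2.6), $V(c_S,\rho_S)\le2e^{24}\le V_*$. Equation (2.2) gives a point within $V_*\rho_S\le\delta$ of $c_S$ with a subgradient of dual norm at most $\varepsilon$. The cost is $2Sn\le4K^r$.

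For the lower bound in $\ell_p$ with $p\ge2$, put

$$K=\left\lfloor\frac1{7p}\log\frac R{30\delta}\right\rfloor,\qquad\gamma=e^{-7pK},$$

and let $T$ be the largest even integer at most $(GK/(32\varepsilon))^p$. For small enough $c_p$, we have $K\ge1$ and $T\ge K^p$. Take $h$ from Proposition 6.3 with $n=T$, and define

$$F(x)=\frac{GB}2\,h(x/B),\qquad B=\frac{RT^{-1/p}}7.$$

This function is $G$-Lipschitz and has a minimizer of norm $R$. By part 3 of the proposition with $a=0$, every point with gradient norm at most $\varepsilon$ has all coordinates at most $-B\gamma/2$.

Against a method with $T/2$ queries, Lemma 6.6 leaves $T/2$ coordinates of $U\widehat x$ equal to zero. Since $\|U\|\le1$, the distance from $\widehat x$ to every $\varepsilon$-stationary point of $F\circ U$ is at least

$$(T/2)^{1/p}B\gamma/2\ge R\gamma/28>\delta.$$

The maps in the proof of Theorem 1.3 transfer this bound to the other spaces. They change $\delta$ and $\varepsilon$ only by factors depending on $p$. □

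### 7.3 Moduli outside the Hölder scale

Direct evaluation of (1.4) gives the following large-dimensional rates as $N\to\infty$, with $p$, $\omega$, and $R$ fixed.

| Behavior of $\omega(t)$ as $t\downarrow0$ | Order of the minimax gradient norm |
|---|---|
| $t\log(1/t)$ | $N^{-1-2/r}\log N$ |
| $\log^{-a}(1/t)$, $a>1$ | $N^{-1/r}(\log N)^{1-a}$ |
| $1/\log(1/t)$ | $N^{-1/r}\log N$ |
| $\log^{-a}(1/t)$, $0<a<1$ | $N^{-a/r}$ |

The moduli in the last three rows have no Hölder majorant, so the theorems of [1, 19] do not apply to them.

## 8 Related work

We record here the origins of the standard ingredients and the closest neighboring results.

Recursive regularization for small gradients is due to Allen-Zhu [2] and was developed by Foster et al. [8] and Lan, Ouyang, and Zhang [14]. The versions in [1, 19] are the starting point of this paper, and our shifted powers and geometric radii follow them. Those analyses retain every regularizer and add the resulting gradients by the triangle inequality. Mirror duality [11, 19, 20] gives another route to the optimal exponent for Lipschitz gradients.

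Keeping only the latest center makes our outer loop an inexact proximal-point method. Lemma 2.2 is an inexact, non-Euclidean form of the classical fact that gradient norms do not increase along proximal steps; see Güler [9]. Recentered regularizers with shrinking radii also appear in the iterative localization of Feldman, Koren, and Talwar [7]. The inner iteration descends from [6, 16]. Its treatment of combined smooth and nonsmooth errors, and its use of an observable test, follow ideas of Lan [13] and Nesterov [18].

For Lipschitz convex functions in Euclidean space, Davis and Drusvyatskiy [5] obtained near-stationarity at rate $\varepsilon^{-2}$ up to logarithms. Kornowski and Shamir [12] study the weaker Goldstein criterion.

The resisting oracle goes back to Nemirovski and Yudin [17]. Smoothing by infimal convolution and the diagonal transfer to Schatten norms follow Guzmán and Nemirovski [10]. To our knowledge, the cost in Section 6.1, the chain in Section 6.2, and the superposition in Section 6.3 are new.

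## 9 Limitations and extensions

The results leave several questions open.

- **Constants.** They are uniform in $\omega$ but not in $p$, and they are far too large for practical use. The endpoints $p=1$ and $p=\infty$ are not treated.
- **The radius.** The method adapts to the modulus but is given $R$.
- **Randomization and dimension.** The lower bounds concern deterministic methods in large dimension. We have not optimized the dimension thresholds.
- **Finite precision.** The steps are explicit, but the analysis assumes exact gradients and exact arithmetic.

## 10 Conclusion

In large-dimensional $\ell_p$ and Schatten-$p$ spaces, the best gradient norm that $N$ deterministic queries can guarantee is, up to a factor depending only on $p$, the mean of the gradient's modulus over $N^{1/r}$ logarithmic scales below $RN^{-1-1/r}$. A single method with closed-form steps attains this value for every modulus. The formula gives the sharp dependence on the Hölder exponent, and the same two constructions determine the complexity at the nonsmooth endpoint.
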